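# When Can a Fixed-Wing Aircraft Follow a Closed Path from Every Initial State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** No guiding vector field on $\mathbb R^3$ makes a closed path globally asymptotically stable. We show that this obstruction need not apply to the aircraft that the field is meant to steer. We use the five-state kinematic fixed-wing model, with limits on turn rate, climb rate, acceleration and airspeed, in a known steady wind slower than the cruise speed. The desired path is smooth, closed and nowhere vertical, never repeats a position with the same heading, and can be flown strictly within the limits. We prove that smooth static state feedback can stabilize it globally if and only if its ground track has turning number $\pm1$. The feedback is explicit. It gives local exponential convergence, and input-to-state stability for small gusts from every initial state. The same criterion holds at constant airspeed if the ground track has no direct self-tangency and either the path is level or no climb limit is prescribed. For the planar unicycle we find a further obstruction, which comes from contact topology. With unrestricted speed and turn-rate inputs, a closed path with embedded lift is globally stabilizable by smooth static feedback exactly when that lift is Legendrian isotopic to the lift of a circle.

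## 1 Introduction

A path-following controller has to bring a vehicle to a given curve and keep it moving along that curve. A common design first builds a guiding vector field on the space of positions, and then aligns the vehicle with it [1,2]. Yao and Cao [3] developed this approach in 3D. They proved local exponential convergence and local input-to-state stability (ISS), and derived a control law for a fixed-wing aircraft. That law is not global. It is undefined where the horizontal part of the field vanishes, and its convergence proof excludes the heading opposite to the field.

For a closed path, no other choice of field repairs this. The domain of attraction of a closed orbit has the homotopy type of a circle, so it cannot be $\mathbb R^3$ [4,5]. Singularity-free guiding vector fields avoid the difficulty by adding a virtual coordinate [6,7,8], as do virtual-target methods [9]. These controllers have internal states, and global convergence of a guiding field does not imply global convergence of a vehicle whose heading lies on a circle. Global results with smooth static feedback are much narrower. The closest known to us are those of El-Hawwary and Maggiore for the planar unicycle, covering circles [10] and strictly convex closed curves [11].

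In this paper we determine which closed paths an aircraft can follow globally. Because of the heading, the state space of the aircraft already has the homotopy type of a circle. The classical obstruction therefore says only that the heading must make one net revolution per lap. Firstly, we prove that this condition is sufficient, under any actuator limits that leave the path strictly flyable (Theorem 1). The idea is to store a real number in small variations of the airspeed. Together with the heading, this number determines both a reference point on the path and a real-valued heading error. Secondly, we show that the altitude can play the same role when the airspeed is constant (Theorem 2). Thirdly, we solve the problem for the planar unicycle with unrestricted inputs, which has no such spare state. There the classical condition is not sufficient (Theorem 3 and Corollary 1).

Relative to [3,6,11], the results have the following features.

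1) *The criterion for the aircraft is necessary and sufficient, and it admits paths of every knot type.*
2) *No initial state is excluded, and the controller has no internal state.*
3) *Theorem 1 includes actuator limits and steady wind, and its ISS estimate for small gusts is global in the state.*
4) *The planar obstruction is not detected by the smooth topology of the state space and the orbit.* We know of no earlier obstruction of this kind. The local homotopy and homology tests of [12] give no information about periodic orbits, as is noted there.

Several ingredients are borrowed. Adjusting the speed of a reference point is the virtual-target idea [9], and Lemma 2 uses a standard way of making a Lyapunov function strict [13]. Coron and Praly [14] showed, for equilibria, that an added integrator can make stabilization possible. The topological theorems we use are listed in Section 5.

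Section 2 sets up the problem, and Section 3 derives the necessary condition and the error coordinates. Section 4 treats the aircraft and Section 5 the unicycle. Examples and conclusions follow in Sections 6 and 7.

## 2 Problem Formulation

We identify the horizontal plane with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for its real inner product, and put $S^1=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$. A compact invariant set is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every solution. We use the saturation
$$\varphi(r)=r/\sqrt{1+r^2},$$
which is increasing, concave and subadditive on $[0,\infty)$.

The aircraft has horizontal position $p=x+iy$, altitude $z$, heading $\theta\in S^1$ and airspeed $s$. Its equations are
$$\dot p=se^{i\theta}+W+d_p,\qquad \dot z=w+d_z,\qquad \dot\theta=u,\qquad \dot s=a. \tag{1}$$
Here $W\in\mathbb C$ is a known steady wind, and $d=(d_p,d_z)$ is an unknown bounded measurable gust. For $W=0$ and $d=0$ this is the model of [3], with the right-hand sides of its three first-order autopilot equations taken as the inputs.

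We write $q=(p,z,\theta)\in Q=\mathbb C\times\mathbb R\times S^1$. The state space is $Q\times I$, where $I=(s_-,s_+)\subset(0,\infty)$ is a bounded interval containing the cruise speed $s^*$. The actuator limits are
$$|u|<\bar u,\qquad |w|<\bar w,\qquad |a|<\bar a, \tag{2}$$
where $\bar u,\bar w,\bar a$ are positive constants.

The desired path $\mathcal P$ is an oriented smooth regular closed curve in $\mathbb R^3$. Its horizontal projection is the *ground track*.

**Assumption 1.** The tangent of $\mathcal P$ is nowhere vertical, and $|W|<s^*$.

Since $|W|<s^*$, each direction of travel over the ground is produced by exactly one heading at airspeed $s^*$, and this heading depends smoothly on the direction. Hence $\mathcal P$ determines a nominal flight $q^*(t)=(\gamma(t),h(t),\vartheta(t))$ with some lap time $T$. Taking $\vartheta$ real-valued, we have
$$\gamma'(t)=v(t):=s^*e^{i\vartheta(t)}+W,\qquad \vartheta(t+T)=\vartheta(t)+2\pi m .$$
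The vector $s^*e^{i\vartheta}+\lambda W$ never vanishes for $0\le\lambda\le1$. So the integer $m$ is the *turning number* of the ground track, the net number of revolutions of its tangent.

**Assumption 2.** The map $q^*:\mathbb R/T\mathbb Z\to Q$ is injective.

**Assumption 3.** $\max|\vartheta'|<\bar u$ and $\max|h'|<\bar w$.

Assumption 2 holds whenever $\mathcal P$ has no self-intersection. It is needed for any static feedback with unique solutions. Assumption 3 says that the nominal flight leaves some margin, however small, in the actuators.

Let $\Gamma\subset Q$ be the image of $q^*$, and let $\mathcal O=\Gamma\times\{s^*\}$. We seek a feedback $(u,w,a)$ that depends only on $(q,s)$ and has the following properties.

**(P1)** For $d=0$, the periodic orbit $\mathcal O$ is GAS and locally exponentially stable.

**(P2)** There are constants $d_0,C>0$, a class $\mathcal{KL}$ function $\beta$, and a continuous proper function $V\ge0$ on the state space that vanishes exactly on $\mathcal O$, such that the following holds. If $\|d\|_\infty\le d_0$, every solution remains in the state space for all $t\ge 0$, and
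$$\operatorname{dist}\big((q(t),s(t)),\mathcal O\big)\le\beta\big(V(q(0),s(0)),t\big)+C\|d\|_\infty .$$

## 3 Analysis of the Path-Following Error

### 3.1 A Necessary Condition

The following is the classical homotopy argument [4,15], applied to the heading.

**Proposition 1.** *Under Assumptions 1 and 2, if a locally Lipschitz static feedback makes $\mathcal O$ GAS for $d=0$, then $m=\pm1$.*

*Proof.* Fix the initial position and airspeed, and let the initial heading run through $S^1$. At each time $t$ the resulting points $q(t)$ form a loop in $Q$. By continuity, $\theta$ winds once along this loop.

A GAS set attracts compact sets uniformly. So for large $t$ the loop lies in a tubular neighborhood of $\Gamma$, where it is homotopic to a $k$-fold traversal of $\Gamma$ for some integer $k$. Thus $1=km$. ∎

**Remark 1.** The proof also applies at constant airspeed and in the plane. It covers dynamic and time-varying controllers started from a fixed internal state, provided that solutions depend continuously on the initial heading and converge uniformly in it. A virtual coordinate therefore does not remove this obstruction.

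### 3.2 Global Error Coordinates

Suppose from now on that $m=\pm1$, and put
$$\omega=2\pi m/T,\qquad g(t)=\omega t-\vartheta(t).$$
The function $g$ is $T$-periodic. Let $\zeta$ be a real variable, which will later be expressed through the state of the aircraft. Define
$$\tau=\frac{\theta+\zeta}{\omega}\in\mathbb R/T\mathbb Z,\qquad \mu=g(\tau)-\zeta\in\mathbb R. \tag{3}$$

**Lemma 1.** *The map $(\theta,\zeta)\mapsto(\tau,\mu)$ is a diffeomorphism from $S^1\times\mathbb R$ onto $(\mathbb R/T\mathbb Z)\times\mathbb R$, with inverse*
$$\theta=\vartheta(\tau)+\mu \pmod{2\pi},\qquad \zeta=g(\tau)-\mu. \tag{4}$$

*Proof.* Adding $2\pi$ to $\theta$ adds $T/m=\pm T$ to $\tau$, so (3) is well defined. The identity $\vartheta(\tau)+g(\tau)=\omega\tau$ shows that (3) and (4) are inverse to each other. ∎

Thus $\tau$ selects a reference point on the path. The heading error $\mu$ relative to that point is a real number, with no cut at $\pm\pi$. The position errors are
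$$e=p-\gamma(\tau),\qquad e_z=z-h(\tau).$$
We will advance the reference point at the rate
$$\alpha=1+\delta\,\frac{\langle e,v(\tau)\rangle}{\sqrt{1+|e|^2}},\qquad 0<\delta\max|v|\le\tfrac12 . \tag{5}$$
If the aircraft has the nominal velocity $v(\tau)$, this gives
$$\dot e=(1-\alpha)v(\tau),\qquad \dot\tau=\alpha. \tag{6}$$
At each instant only the along-track error is reduced. Because the direction of the track changes during a lap, this is enough.

**Lemma 2.** *There are $c>0$ and a globally Lipschitz function $U(e,\tau)$, smooth for $e\neq0$, such that $|e|/2\le U\le2|e|$ and, along (6),*
$$\dot U\le-c\,\varphi(|e|)\qquad\text{for }e\ne0 .$$

*Proof.* Regard $v$ as a real column vector, and put
$$A=\frac1T\int_0^Tvv^\top dt,\qquad B(\tau)=\int_0^\tau(vv^\top-A)\,dt .$$
The matrix $B$ is $T$-periodic. A regular closed curve cannot lie in a line, so the least eigenvalue $\lambda$ of $A$ is positive.

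For $e\ne0$ let $n=e/|e|$, $k=\langle n,v(\tau)\rangle$ and
$$R(e,\tau)=\varphi(|e|)\,n^\top B(\tau)n .$$
Set $R(0,\tau)=0$. Since $\varphi(r)\le\min\{r,1\}$ and $|\varphi'|\le1$, the ratio $|R|/|e|$ and all first derivatives of $R$ are bounded on $e\neq0$.

Along (6) we have $\dot e=-\delta\varphi(|e|)kv$ and $\frac12\le\alpha\le\frac32$. Therefore $\frac d{dt}|e|=-\delta\varphi(|e|)k^2$. For suitable constants $C,C'>0$,
$$
\begin{aligned}
\dot R&=\alpha\varphi(|e|)(k^2-n^\top An)+\langle\nabla_eR,\dot e\rangle\\
&\le\varphi(|e|)\big(\tfrac32k^2-\tfrac\lambda2+C|k|\big)
\le\varphi(|e|)\big(C'k^2-\tfrac\lambda4\big).
\end{aligned}
$$
Take $U=|e|+\eta R$, with $\eta>0$ so small that $\eta C'\le\delta$ and $\eta|R|\le|e|/2$. The claim holds with $c=\eta\lambda/4$. ∎

## 4 Control Algorithms for a Fixed-wing Aircraft

### 4.1 Variable Airspeed

On the desired orbit we need $\zeta=g(t)$, although the airspeed there is constant. We achieve this with an offset that depends on $q$.

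By Assumption 2, $\Gamma$ is an embedded circle. On a tubular neighborhood of it, let $\Pi(q)\in\mathbb R/T\mathbb Z$ be the parameter of the nearest point of $\Gamma$. Let $\chi$ be a smooth function with compact support in that neighborhood and equal to $1$ on $\Gamma$. Then $G=\chi\cdot(g\circ\Pi)$, extended by zero, is smooth on $Q$ and satisfies
$$G(q^*(t))=g(t). \tag{7}$$

Fix a diffeomorphism $\Phi:I\to\mathbb R$ with $\Phi(s^*)=0$ and $\Phi'\ge1$, for example
$$\Phi(s)=(s_+-s_-)\log\frac{(s-s_-)(s_+-s^*)}{(s_+-s)(s^*-s_-)} .$$
For $0<\varepsilon\le1$ define
$$\zeta=\Phi(s)/\varepsilon+G(q). \tag{8}$$
Now $\tau,\mu,e,e_z$ and $\alpha$ are smooth functions of the state. The control law is
$$
\begin{aligned}
u&=\alpha\,\vartheta'(\tau)-\delta\varphi(\mu),\\
w&=\alpha\,h'(\tau)-\delta\varphi(e_z),\\
a&=\frac{\varepsilon}{\Phi'(s)}\Big(\omega\alpha-u-\langle\nabla_pG,se^{i\theta}+W\rangle-G_zw-G_\theta u\Big).
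\end{aligned}\tag{9}
$$

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(i) Some locally Lipschitz static feedback, not necessarily satisfying (2), makes $\mathcal O$ GAS on $Q\times I$ for $d=0$.*

*(ii) The ground track has turning number $\pm1$.*

*(iii) Some smooth static feedback satisfies (2) on all of $Q\times I$ and has properties (P1) and (P2).*

*When (ii) holds, (9) is such a feedback if first $\delta$ and then $\varepsilon$ are chosen small enough.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Proposition 1. Assume (ii).

*Actuator limits.* We have $|\alpha-1|\le\delta\max|v|$ and $|\varphi|<1$. By Assumption 3 we can therefore fix $\delta$, independently of $\varepsilon$, so that $|u|<\bar u$ and $|w|<\bar w$ everywhere. The bracket in the formula for $a$ is bounded independently of $\varepsilon$, because $G$ has compact support and $I$ is bounded. Hence $|a|<\bar a$ for small $\varepsilon$.

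*Closed-loop equations.* For fixed $q$, (8) is a diffeomorphism from $I$ onto $\mathbb R$. By Lemma 1, $(e,e_z,\mu,\tau)$ is then a diffeomorphism from $Q\times I$ onto $\mathbb C\times\mathbb R\times\mathbb R\times(\mathbb R/T\mathbb Z)$. Equations (4), (7) and (8) give
$$\Phi(s)=\varepsilon\big(G(q^*(\tau))-G(q)-\mu\big). \tag{10}$$
It follows that $\mathcal O=\{e=0,\ e_z=0,\ \mu=0\}$.

Differentiating (8) and using (9), we get
$$\dot\zeta=\omega\alpha-u+\omega\nu,\qquad \nu=\big(\langle\nabla_pG,d_p\rangle+G_zd_z\big)/\omega .$$
Note that $|\nu|$ is at most a constant times $|d|$. From $\omega\dot\tau=u+\dot\zeta$ and $\dot\mu=u-\vartheta'(\tau)\dot\tau$ we obtain
$$
\begin{aligned}
\dot\tau&=\alpha+\nu,\\
\dot\mu&=-\delta\varphi(\mu)-\vartheta'(\tau)\nu,\\
\dot e_z&=-\delta\varphi(e_z)+d_z-h'(\tau)\nu,\\
\dot e&=(1-\alpha)v(\tau)+\Delta+d_p-v(\tau)\nu,
\end{aligned}\tag{11}
$$
where $\Delta=se^{i\theta}-s^*e^{i\vartheta(\tau)}$.

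*The coupling term.* By (4), $|\Delta|\le|s-s^*|+s^*\min\{|\mu|,2\}$. We also have $|s-s^*|\le|\Phi(s)|$ and $|s-s^*|\le s_+-s_-$. So (10) yields
$$|s-s^*|\le\varepsilon\,|G(q^*(\tau))-G(q)|+\min\{|\mu|,\,s_+-s_-\}. \tag{12}$$
The function $G$ is bounded and Lipschitz, and the distance from $q$ to $q^*(\tau)$ is at most $|e|+|e_z|+|\mu|$. Hence there is $C_1$, independent of $\varepsilon$, with
$$|\Delta|\le C_1\varepsilon\big(\varphi(|e|)+\varphi(|e_z|)\big)+C_1\varphi(|\mu|). \tag{13}$$

*The Lyapunov function.* Let $U$ and $c$ be as in Lemma 2, and let $\Lambda$ be a Lipschitz constant of $U$. None of these depends on $\varepsilon$. Decrease $\varepsilon$ so that $\Lambda C_1\varepsilon\le\frac12\min\{c,\delta\}$, and put
$$V=U(e,\tau)+|e_z|+K|\mu|,\qquad K=(\Lambda C_1+1)/\delta .$$
This function is proper and locally Lipschitz on $Q\times I$, and it vanishes exactly on $\mathcal O$.

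Along a solution, each of the three summands is absolutely continuous and nonnegative. If one of them is zero and differentiable at some time, its derivative is zero there. Thus Lemma 2, (11) and (13) give, for almost every $t$,
$$
\begin{aligned}
\dot V&\le-\tfrac c2\varphi(|e|)-\tfrac\delta2\varphi(|e_z|)-\varphi(|\mu|)+C_2|d|\\
&\le-c_2\varphi(V)+C_2|d|,
\end{aligned}\tag{14}
$$
with constants $c_2,C_2>0$. The second line uses $U\le2|e|$ and the subadditivity of $\varphi$.

By (14), $V$ grows at most linearly in time. Since $V$ is proper, solutions exist for all $t\geq0$ and the airspeed stays in $I$. By (12), $\operatorname{dist}(\cdot,\mathcal O)$ is everywhere at most a constant times $V$. Near $\mathcal O$, the function $V$ is also at most a constant times this distance, because it is locally Lipschitz.

For $d=0$, (14) shows that $V$ decreases to zero, and that $\dot V\le-c_2V/2$ once $V\le1$. This proves (P1).

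Finally, let $\|d\|_\infty\le d_0:=c_2/(4C_2)$ and put $r=\|d\|_\infty/d_0\le1$. Whenever $V\ge r$ we have $\varphi(V)\ge r/2$, and so $\dot V\le-c_2\varphi(V)/2$. Consequently $V(t)\le\max\{\beta_0(V(0),t),r\}$, where $\beta_0$ is the flow of $\dot y=-c_2\varphi(y)/2$. This proves (P2). ∎

**Remark 2.** The interval $I$ and the limit $\bar a$ may be arbitrarily small. The price is sensitivity to errors in the measured airspeed, which (8) amplifies by the factor $\Phi'/\varepsilon$. For a level path one may delete $z$ from the whole construction, so that the aircraft never changes altitude.

**Remark 3.** The sufficiency proof uses $|m|=1$ only to make $\tau$ well defined. For any $m\ne0$ it holds unchanged if $\theta$ is taken in $\mathbb R/2\pi|m|\mathbb Z$. The controller must then count revolutions modulo $|m|$, so it is no longer a function of the physical state alone.

### 4.2 Constant Airspeed

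Now fix $s\equiv s^*$. The state space is $Q$, and (P1) and (P2) refer to the orbit $\Gamma$. A *direct self-tangency* of the ground track is a point that it passes twice in the same direction. A generic ground track has none.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the ground track has no direct self-tangency. If no limit on $w$ is prescribed, a smooth static feedback with $|u|<\bar u$ can make $\Gamma$ GAS if and only if $m=\pm1$. In that case, for every $\varepsilon>0$ there is such a feedback that has properties (P1) and (P2) and satisfies*
$$|w|\le C_0\big(\max|h'|+\varepsilon\big),$$
*where $C_0$ depends only on the ground track, $s^*$, $W$ and $\bar u$. In particular, for a level path every positive climb limit can be met.*

*Proof.* Necessity follows as in Proposition 1.

Let $m=\pm1$. The curve $(\gamma,\vartheta)$ is embedded in $\mathbb C\times S^1$. Let $\Pi$ and $\chi$ now be a tubular projection and a cutoff for this curve, and put
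$$H(p,\theta)=h(0)+\chi\cdot\big((h-h(0)-\varepsilon g)\circ\Pi\big),\qquad \zeta=\frac{z-H(p,\theta)}\varepsilon .$$
By Lemma 1, $(e,\mu,\tau)$ are global coordinates on $Q$. If $e=0$ and $\mu=0$, then $z=H+\varepsilon g(\tau)=h(\tau)$. Hence $\Gamma=\{e=0,\ \mu=0\}$.

Take $u$ as in (9), with $\delta$ small enough that $|u|<\bar u$, and take
$$w=\varepsilon(\omega\alpha-u)+\langle\nabla_pH,s^*e^{i\theta}+W\rangle+H_\theta u .$$
Since $|h-h(0)|\le T\max|h'|$, the gradient of $H$ is at most a constant times $\max|h'|+\varepsilon$. This gives the bound on $w$.

The equations for $\tau$, $\mu$ and $e$ in (11) hold again, now with
$$\nu=\frac{d_z-\langle\nabla_pH,d_p\rangle}{\varepsilon\omega},\qquad |\Delta|\le s^*\min\{|\mu|,2\}.$$
For large $K$, the proper function $V=U+K|\mu|$ therefore satisfies $\dot V\le-c_2\varphi(V)+C_2|d|$, with new constants. Moreover,
$$z-h(\tau)=H(p,\theta)-H(\gamma(\tau),\vartheta(\tau))-\varepsilon\mu ,$$
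so $\operatorname{dist}(\cdot,\Gamma)$ is at most a constant times $V$. The proof ends as that of Theorem 1. ∎

## 5 A Contact Obstruction in the Plane

Each of the two designs uses one state besides horizontal position and heading. We now show that such a state cannot always be dispensed with. Consider the unicycle
$$\dot p=se^{i\theta},\qquad\dot\theta=u \tag{15}$$
on $M=\mathbb C\times S^1$, where both $s\in\mathbb R$ and $u\in\mathbb R$ are unrestricted inputs. Level flight at constant airspeed in still air is a special case.

Put $f=\cos\theta\,\partial_x+\sin\theta\,\partial_y$. The smooth closed-loop vector fields of (15) are exactly the smooth sections of the contact structure
$$\xi=\operatorname{span}(f,\partial_\theta)=\ker(-\sin\theta\,dx+\cos\theta\,dy).$$
A curve tangent to $\xi$ is *Legendrian*. A *Legendrian isotopy* is a smooth deformation through embedded Legendrian curves.

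In this section $\Gamma\subset M$ is the lift $(\gamma,\vartheta)$ of a smooth regular closed plane curve without direct self-tangencies. It is a Legendrian knot, and so is $F=\{0\}\times S^1$. The maps
$$(p,\theta)\mapsto(p+t\,ie^{i\theta},\theta) \tag{16}$$
preserve $\xi$. For $t\neq0$ they carry $F$ to lifts of round circles.

We embed $M$ in $S^3\subset\mathbb C^2$ by $(p,\theta)\mapsto(p,e^{i\theta})/\sqrt{1+|p|^2}$. Its complement is an unknotted circle, which we call the *axis*. Orient $F$ by increasing $\theta$. Choose the sign of linking numbers so that $\operatorname{lk}(F,L)$ is the winding number of $p$ along a closed curve $L\subset M\setminus F$. Let $\Gamma^+$ be the image of $\Gamma$ under (16) for small $t>0$, and define
$$\ell(\Gamma)=\operatorname{lk}(\Gamma,\Gamma^+).$$
Then $\ell(F)=1$. Within a fixed homotopy class, $\ell$ is the Thurston–Bennequin invariant up to sign and an additive constant. It can also be read from the plane curve through Arnold's invariant $J^+$ [16].

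We use the following published results.

- **(T1)** [17] A compact GAS set of a smooth vector field $X$ has a smooth proper Lyapunov function $V\ge0$. It vanishes exactly on the set, and $XV<0$ elsewhere.
- **(T2)** [18] A link in $S^3$ whose complement has fundamental group $\mathbb Z^2$ is a Hopf link.
- **(T3)** [19] A smooth oriented nonsingular line field on $\mathbb R^2/\mathbb Z^2$ with no closed leaf is a suspension. In particular, it is homotopic to a constant line field.
- **(T4)** [20] An incompressible (that is, $\pi_1$-injective) embedded torus in $\mathbb R\times\mathbb T^2$ is isotopic to $\{0\}\times\mathbb T^2$.
- **(T5)** [21], see also [22]. Give the 3-torus with periodic coordinates $(r,k,\psi)$, $\psi\in S^1$, the contact structure $\ker(-\sin\psi\,dr+\cos\psi\,dk)$. Let $L$ be a Legendrian knot on an incompressible torus, isotopic to a linear curve along which $\psi$ winds $j$ times. Then the twisting of the contact planes along $L$, relative to that torus, is at most $-|j|$.
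- **(T6)** [23, Theorem 3] In the 1-jet space $J^1(S^1)$, two oriented Legendrian knots smoothly isotopic to the oriented zero section are Legendrian isotopic if they have the same Thurston–Bennequin invariant and rotation number.

**Theorem 3.** *For $\Gamma$ as above, the following are equivalent.*

*(a) Some smooth static feedback for (15) makes $\Gamma$ a GAS periodic orbit, traversed at speed $s^*$.*

*(b) $\Gamma$ is smoothly isotopic to $F$ in $M$, as an unoriented knot, and $\ell(\Gamma)=1$.*

*(c) $\Gamma$ is Legendrian isotopic to the lift of a round circle.*

*Proof.* **(a) ⇒ (b).** Let $X$ be the closed-loop field, multiplied by a positive function so that it is complete. By Remark 1, $m=\pm1$. Reversing $\Gamma$ does not change $\ell$, so we orient $\Gamma$ to be homotopic to $F$.

Take $V$ from (T1). Choose $b>0$ with $F\subset\{V<b\}$, and let $\Sigma=\{V=b\}$. Every orbit outside $\Gamma$ crosses $\Sigma$ exactly once, so the flow identifies $M\setminus\Gamma$ with $\Sigma\times\mathbb R$. In particular, $\Sigma$ is a connected closed orientable surface.

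The field $X$ lies in $\xi$ and is transverse to $\Sigma$. Hence *$\xi$ is nowhere tangent to $\Sigma$*. So $\xi\cap T\Sigma$ is a nonsingular line field, and $\Sigma$ is a torus.

It follows that $\pi_1(M\setminus\Gamma)=\mathbb Z^2$. By (T2), $\Gamma$ and the axis form a Hopf link. Thus $\Gamma$ bounds a disc that meets the axis once, transversally. Shrinking this disc moves $\Gamma$ within $M$ to a meridian of the axis. The same holds for $F$, so $\Gamma$ is smoothly isotopic to $F$.

It remains to compute $\ell=\ell(\Gamma)$. By Lemma 3 in the Appendix, $\xi\cap T\Sigma$ has a closed leaf $L$ that is essential in $\Sigma$ and homologous to $\Gamma^+$ in $M\setminus\Gamma$. Hence $\theta$ winds once along $L$, and $\operatorname{lk}(\Gamma,L)=\ell$.

The forward flow preserves $\{V<b\}$ and pushes any homotopy from $\Gamma$ to $F$ into this set. So $\Gamma$ and $F$ are homologous in $\{V<b\}$, which is disjoint from $L$. Therefore $\operatorname{lk}(F,L)=\ell$, which means that $p$ winds $\ell$ times along $L$.

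On $M\setminus F$ write $p=e^{r+ik}$ and $\psi=\theta-k$. Then $M\setminus F=\mathbb R\times\mathbb T^2$, and
$$-\sin\theta\,dx+\cos\theta\,dy=e^r(-\sin\psi\,dr+\cos\psi\,dk).$$
The torus $\Sigma$ separates the two ends of $M\setminus F$, so it projects to $\mathbb T^2$ with degree $\pm1$. The induced map $\mathbb Z^2\to\mathbb Z^2$ on fundamental groups is then onto, and hence an isomorphism. By (T4), $L$ is isotopic to a linear curve. Along this curve $\psi$ winds $1-\ell$ times.

Make $r$ periodic, with a period so large that $\Sigma$ and this isotopy embed in the resulting 3-torus. The curve $L$ is Legendrian. Its twisting relative to $\Sigma$ is zero, because $\xi$ is transverse to $\Sigma$ along $L$. Now (T5) gives $0\le-|1-\ell|$, so $\ell=1$.

**(b) ⇒ (c).** Write $pe^{-i\theta}=b_1+ib_2$. The contact form becomes $db_2+b_1\,d\theta$. This identifies $(M,\xi)$ with $J^1(S^1)$ and $F$ with the zero section.

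Orient $\Gamma$ to be isotopic to $F$. Since $\ell(\Gamma)=\ell(F)$, the Thurston–Bennequin invariants agree. In the frame $(f,\partial_\theta)$ of $\xi$, the tangent of $F$ is constant, and the $f$-component of the tangent of $\Gamma$ never vanishes. So the rotation numbers agree as well. By (T6), $\Gamma$ is Legendrian isotopic to $F$, and (16) then gives (c).

**(c) ⇒ (a).** Consider the sections $X_\pm=\pm\partial_\theta-b_1f$ of $\xi$. Along them,
$$\dot\theta=\pm1,\qquad\dot b_1=-b_1\pm b_2,\qquad\dot b_2=\mp b_1 .$$
The linear system for $(b_1,b_2)$ has trace $-1$ and determinant $1$. Thus $F$ is a GAS periodic orbit of both fields.

A Legendrian isotopy from $F$ to $\Gamma$ extends to a compactly supported isotopy of $M$ that preserves $\xi$ [24, §2.6]. Push forward whichever of $X_\pm$ gives the required direction on $\Gamma$. Then multiply it by a positive function that makes the speed on $\Gamma$ equal to $s^*$. The result is a smooth section of $\xi$ for which $\Gamma$ is GAS. ∎

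**Remark 4.** Every smooth simple closed curve satisfies (c), because an isotopy to a round circle lifts to a Legendrian isotopy. The feedback just constructed may reverse the vehicle away from the path. For a vehicle with constant forward speed, Theorem 3 therefore shows only that (b) and (c) are necessary.

## 6 Examples

The closed path simulated in [3] is the intersection of the cylinders $x^2+(z-1.5)^2=1$ and $y^2+z^2=4$. The guiding vector field used there has three singular points. The path lies on the graph $z=\sqrt{4-y^2}$ with $z\ge\frac12$, so its ground track is a regular simple closed curve and $m=\pm1$. By Theorem 1, it can be followed from every initial state under any limits that satisfy Assumption 3.

Every knot type has a representative to which Theorem 1 applies. Start from any diagram of the knot. Adding a small curl changes the turning number by $+1$ or $-1$, as we choose, and preserves the knot type. So we can arrange $m=1$. Enlarging the curve horizontally then secures Assumption 3.

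For the last example, take a counterclockwise racetrack whose straight sides are parallel to the $x$-axis. In the side with smaller $y$, insert a small left-hand loop and, further on, a small right-hand loop. Along each loop the heading changes strictly monotonically by $\pm2\pi$, and the loop ends slightly ahead of where it began. The loops occupy disjoint $x$-intervals within the straight side, and they stay short of the opposite side. The turning number is $1+1-1=1$.

**Corollary 1.** *The lift $\Gamma$ of this path is a GAS periodic orbit of some smooth vector field on $M$. However, no smooth static feedback for (15) makes it GAS, so in particular none does at constant speed. If the path satisfies Assumption 3, an aircraft in still air can follow it globally at constant airspeed under any positive climb limit. It can also do so at constant altitude, with any airspeed interval around $s^*$ and any positive acceleration limit.*

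*Proof.* Project $\Gamma$ along $y$ to the $(x,\theta)$-cylinder. The diagram has exactly two crossings, where the opposite straight side, on which $\theta=\pi$, passes over the two loops. They bound an empty bigon in $\pi\le\theta\le2\pi$, and a second Reidemeister move removes them. What remains is a simple essential curve, so $\Gamma$ is smoothly isotopic to $F$. Transporting $X_+$ by an ambient isotopy proves the first claim.

The two crossings have opposite signs. So the push-off of $\Gamma$ in the direction $\partial_y$ has linking number zero with $\Gamma$. Hence $\ell(\Gamma)$ is the number of turns of the normal field $ie^{i\theta}$ about $\Gamma$ relative to $\partial_y$, with the sign for which $F$ gives $+1$.

The two fields agree on the straight pieces where $\theta=0$. There is one turn along each loop, and one along the rest of the racetrack. All three count as $+1$: in the right-hand loop, both the rotation of $ie^{i\theta}$ and the direction of travel in $\theta$ are reversed. Thus $\ell(\Gamma)=3$, and Theorem 3 gives the second claim.

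The remaining claims follow from Theorem 2 and Remark 2. ∎

## 7 Conclusion

Under Assumptions 1–3, the turning number alone decides whether the five-state kinematic aircraft can follow a closed path globally by smooth static feedback. When it is $\pm1$, an explicit law does so within the actuator limits and tolerates small gusts. For the unicycle with unrestricted inputs, the deciding invariant is instead the Legendrian knot type of the lifted path.

Two questions are not settled here. The first is whether Theorem 2 extends to ground tracks with direct self-tangencies, and to every climb limit allowed by Assumption 3. The second is which of the paths in Theorem 3 remain globally stabilizable at constant forward speed with a bounded turn rate.

## Appendix

**Lemma 3.** *Let $X$ and $\Sigma$ be as in the proof of Theorem 3. The line field $\xi\cap T\Sigma$ has a closed leaf that is essential in $\Sigma$ and, suitably oriented, homologous to $\Gamma^+$ in $M\setminus\Gamma$.*

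*Proof.* Identify $\Sigma$ with $\mathbb R^2/\mathbb Z^2$, and let $P:M\setminus\Gamma\to\Sigma$ be the projection along orbits. It is a homotopy equivalence. The kernel of $dP$ is spanned by $X\in\xi$, so $dP(\xi)$ is an oriented line in $\mathbb R^2$ at each point. On $\Sigma$ this line is $\xi\cap T\Sigma$. Its winding along loops defines a homomorphism
$$\rho:H_1(M\setminus\Gamma)=H_1(\Sigma)\to\mathbb Z .$$
We claim that $\rho=\pm1$ on a meridian of $\Gamma$, and that $\rho(\Gamma^+)=0$.

Choose tubular coordinates $(\sigma,\eta)$ around $\Gamma$, with $\sigma\in\mathbb R/\mathbb Z$ and $\eta\in\mathbb C$, such that $\xi$ is spanned along $\Gamma$ by $\partial_\sigma$ and the real $\eta$-direction. Then $\Gamma^+$ is homologous in the punctured tube to a curve $\eta=\text{const}$. On a thin tube $N$ we may assume that $X\sigma>0$, and that the line $\xi\cap\ker d\sigma$ is close to the real $\eta$-direction.

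Let $Y$ be the vector field that rotates $\eta$. Relative to $Y$, the line $\xi\cap\ker d\sigma$ winds $\pm1$ times along a meridian and zero times along $\Gamma^+$. The map $dP$ sends each $\eta$-plane isomorphically onto $\mathbb R^2$. So the claim follows once we show that $dP(Y)$ has zero winding along all loops in a thin punctured tube.

The set $N\setminus\Gamma$ contains a low level set of $V$. Hence $\pi_1(N\setminus\Gamma)\to\pi_1(M\setminus\Gamma)$ is onto. Both groups are $\mathbb Z^2$, so it is an isomorphism. The preimage of $N\setminus\Gamma$ in the universal cover of $M\setminus\Gamma$ is therefore the universal cover of $N\setminus\Gamma$, with coordinates $(\sigma,\log\eta)\in\mathbb R\times\mathbb C$. Let $\tilde P$ be the lift of $P$, with values in $\mathbb R^2$. Its fibers are the lifted orbits.

By stability, there is a thinner tube $N'$ whose forward orbits stay in $N$. Along the lifts of these forward orbits, $\sigma$ strictly increases. Thus two distinct points over $N'\setminus\Gamma$ with the same $\sigma\in\mathbb R$ have different images under $\tilde P$. In particular, for $0<t\le2\pi$,
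$$D_t=\frac{\tilde P(\sigma,\log\eta+it)-\tilde P(\sigma,\log\eta)}{t}\neq0 .$$
Deck transformations change $\tilde P$ by constant vectors, so $D_t$ descends to $N'\setminus\Gamma$. As $t\to0$, it tends to $dP(Y)\ne0$. At $t=2\pi$ it is constant, because adding $2\pi i$ to $\log\eta$ is a deck transformation. Hence $dP(Y)$ is homotopic to a constant through nonvanishing fields, and the claim is proved.

The meridian and $\Gamma^+$ form a basis of $H_1(M\setminus\Gamma)$. So $\rho\neq0$, and its kernel is generated by $[\Gamma^+]$. By (T3), $\xi\cap T\Sigma$ has a closed leaf $L$. This leaf cannot bound a disc in $\Sigma$, since the line field has no singularities. An essential simple closed curve on a flat torus is isotopic to a straight one. Therefore $[L]$ is primitive, and the tangent of $L$ has zero winding. Thus $\rho(L)=0$, and $[L]=\pm[\Gamma^+]$. ∎
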